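# The Jackknife Is Accurate for Convex Learners That Do Not Interpolate: Auditing Under Covariate Shift in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out residuals describe the errors of a deployed model when the learning algorithm is stable. Stability is usually assumed, or derived from strong regularization or a special covariate distribution. We show that for a continuous, noisy response, every learner with a smooth convex loss and a convex penalty is stable, provided that its test errors stay bounded and it does not nearly interpolate. The covariate distribution, the dimension and the regression function are arbitrary, and near-interpolation is measured by the training residuals. We obtain finite-sample bounds on the error distribution of the deployed model under covariate shift, and the training-conditional coverage of the weighted jackknife+ tends to $1-\alpha$. For squared loss and bounded prediction bias the error is $O(\sqrt{(1+\kappa)/n})$, where $\kappa$ is the density of the training residuals at zero. We also give conditions under which no retraining is needed. For the Lasso with dimension proportional to $n$, both exact and one-fit leave-one-out are consistent under dependent, non-Gaussian covariates, with no ridge term, sparsity or linear model.

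## 1 Introduction

**Auditing the deployed model.** An auditor receives a predictor fitted to all $n$ labeled points and must describe its errors in a population with different covariates. The JAWS methods of Prinster, Liu and Saria (2022) do this with leave-one-out residuals weighted by a likelihood ratio. Their core method, JAW, has coverage at least $1-2\alpha$ for any symmetric algorithm. This guarantee averages over training sets, so it says little about the predictor in hand. It also loses a factor of two that does not appear in their experiments.

**Error assessment and interval generation.** Let $D=\{Z_1,\dots,Z_n\}$, $n\ge3$, consist of i.i.d. points $Z_i=(X_i,Y_i)$ from a law $P$ on $\mathcal X\times\mathbb R$. Write $f=f_D$ for the fitted predictor and $f_{-i}$ for the fit without $Z_i$. The training and leave-one-out residuals are
$$r_i=Y_i-f(X_i),\qquad R_i=Y_i-f_{-i}(X_i).$$
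Let $\tilde P$ be the target law and $w$ the likelihood ratio of its covariates. Both auditing tasks concern the error distribution of $f$ and its jackknife estimate,
$$F(\tau)=\tilde P\{Y-f(X)\le\tau\mid D\},\qquad \widehat F(\tau)=\frac1n\sum_{i=1}^n w(X_i)\,\mathbf 1\{R_i\le\tau\}.$$
Error assessment evaluates $F$ at a tolerance, and interval generation inverts it. The basic question is when $\widehat F$ is close to $F$.

**Convex learners.** We study this question for learners of the form
$$f_D\in\arg\min_{g\in\mathcal F}\ \sum_{(x,y)\in D}\rho\big(y-g(x)\big)+\Omega(g).\tag{1}$$
Here $\mathcal F$ is any vector space of functions, and $\Omega:\mathcal F\to(-\infty,\infty]$ is any convex penalty, held fixed across refits. The loss $\rho$ is convex, its derivative $\psi$ is 1-Lipschitz, and $\rho(0)=\psi(0)=0$. We assume that the minimum is finite and attained. Ties may be broken by any measurable function of the multiset $D$.

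This class includes the Lasso, group Lasso, nuclear-norm and total-variation regularization, kernel ridge regression and shape-constrained regression, with squared or Huber loss.

*Table 1: Summary of results.*

| Result | Learner | Covariates | Guarantee | Avoids retraining |
|---|---|---|---|---|
| Theorem 2 | any of the form (1) | arbitrary | finite sample | no |
| Theorem 3 | squared loss, any $\Omega$ | arbitrary | finite sample, root-$n$ | no |
| Theorem 4 | squared loss, any $\Omega$ | nearly equal leverages | finite sample | yes |
| Theorem 5 | Lasso | dependent, sub-Gaussian | asymptotic | yes |

**The contributions are as follows.**

1. We prove a stability inequality for every learner of the form (1), with no assumption on the data distribution.
2. We derive finite-sample error assessment and asymptotically exact training-conditional coverage under covariate shift.
3. We obtain the parametric rate for squared loss, with constants that do not depend on the dimension or the covariate distribution.
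4. We prove that one fit can replace the $n$ refits for general convex penalties under Gaussian covariates, and for the Lasso under much more general covariates.

## 2 Background and related work

### 2.1 Covariate shift and JAW

The laws $P$ and $\tilde P$ share the distribution of $Y$ given $X$. We assume that $w=d\tilde P_X/dP_X$ is known and that $w\le W$. Without shift, $w=1$. Unless stated otherwise, $Z=(X,Y)$ is a fresh draw from $P$.

JAW combines the jackknife+ (Barber et al., 2021) with the weights $p_i(x)=w(X_i)/(\sum_jw(X_j)+w(x))$ of Tibshirani et al. (2019). The upper endpoint of $\widehat C^{\rm JAW}(x)$ is the $p_i(x)$-weighted $(1-\alpha)$-quantile of the values $f_{-i}(x)+|R_i|$, with the remaining mass at $+\infty$. The lower endpoint is the $\alpha$-quantile of the values $f_{-i}(x)-|R_i|$, with the remaining mass at $-\infty$.

### 2.2 Stability and training-conditional coverage

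For arbitrary algorithms, the jackknife+ has no training-conditional guarantee (Bian and Barber, 2023), and the error of the fitted model may not be estimable at all (Gastpar et al., 2024). Positive results assume that deleting a training point barely changes predictions at new points (Devroye and Wagner, 1979; Steinberger and Leeb, 2023; Liang and Barber, 2025). Pournaderi and Xiang (2024) give stability-based bounds under covariate shift.

Distribution-free stability is known for nearest neighbors, strongly convex regularization (Bousquet and Elisseeff, 2002) and bagging (Soloff et al., 2024). The Lasso is not uniformly stable (Xu et al., 2012), and black-box tests of stability have little power (Kim and Barber, 2023).

### 2.3 Leave-one-out approximations in high dimension

JAWA, the retraining-free version of JAW, uses influence functions of order $K$. For least squares with hat matrix $H$, giving point $i$ weight $1-u$ changes its residual to $r_i/(1-uH_{ii})$. The order-$K$ expansion at $u=1$ therefore returns $(1-H_{ii}^{K+1})R_i$. At fixed $K$, this is too small by a constant factor when the leverages do not vanish.

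Approximate leave-one-out uses $r_i/(1-H_{ii})$ instead (Rahnama Rad and Maleki, 2020), and Cong and Liu (2026) apply this approach to the jackknife+ under Gaussian covariates. For nonsmooth penalties in proportional dimension, the closest results assume Gaussian covariates and strong convexity (Auddy et al., 2024; Zou et al., 2025; Bellec, 2025). Mean-field analyses describe the Lasso in linear models whose design is Gaussian (Miolane and Montanari, 2021; Celentano et al., 2023) or has independent entries (Han and Shen, 2023). We know of no earlier result on the leave-one-out error distribution that allows both an arbitrary convex penalty and arbitrary covariates.

### 2.4 Ideas used from earlier work

Nonexpansiveness of convex least squares in the labels is classical (Meyer and Woodroofe, 2000). So is the fact that deleting a point is equivalent to imputing its label (Craven and Wahba, 1979). Gibbs and Candès (2025) read the leave-one-out coverage of quantile regression from the signs of dual variables, and our Lemma 1 contains the analogous sign relation. Lemma 2 is a standard cross-validation variance calculation (Devroye and Wagner, 1979; Kumar et al., 2013). Controlling approximate leave-one-out through changes in the active set follows Auddy et al. (2024).

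## 3 Proposed approach and theoretical results

### 3.1 Convex learners are stable unless they interpolate

Convexity controls a fit at its training points, whereas the jackknife needs control at new points. We connect the two through the *probe*
$$\varphi_D(x,y)=\psi\big(y-f_{D+(x,y)}(x)\big).$$
For squared loss, this is the training residual that $(x,y)$ would have if it were added to $D$. The probe is used only in the analysis.

**Lemma 1.** *Add a point $z=(x,y)$ to any data set $D$. Let $r_j$ and $r_j'$ be the residuals of $f_D$ and $f_{D+z}$ on $D$. Put $R=y-f_D(x)$ and $r=y-f_{D+z}(x)$. Then*
$$\sum_{j}\big(\psi(r_j)-\psi(r_j')\big)^2\le\psi(r)(R-r)\le\rho(R).$$
*In particular, if $\varphi_D(z)\ne0$, then $R$ is nonzero and has the sign of $\varphi_D(z)$.*

We measure near-interpolation by
$$\widehat q(t)=\frac1n\#\{i:|\psi(r_i)|\le t\},\qquad q(t)=\mathbb E\,\widehat q(t).$$
Let $D_m$ consist of the first $m$ points of the i.i.d. sequence, and let $R^{(m)}=Y-f_{D_m}(X)$ be the corresponding test residual. Set
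$$e(t)=\max_{m\in\{n-1,n\}}\mathbb E\min\Big\{1,\frac{\rho(R^{(m)})}{mt^2}\Big\}.$$
If the expected test loss at these two sample sizes is at most $L$, then $e(t)\le L/((n-1)t^2)$.

**Theorem 1.** *For every learner of the form (1), every $P$ and every $t>0$,*
$$\mathbb P\{Y\text{ lies between }f(X)\text{ and }f_{-1}(X)\}\le q(t)+e(t).$$

**Proof sketch.** Adding one point moves the whole vector $(\psi(r_j))_j$ by a bounded Euclidean distance. A fresh point that has been added to the sample is exchangeable with the other points, so its probe value moves by order $n^{-1/2}$. The probe is thus stable for every convex learner. Its sign tells us on which side of the prediction the label lies, and the sign rarely changes unless the probe is near zero.

### 3.2 Error assessment and interval generation under covariate shift

To reach nonzero tolerances, we shift the response. Fix $T>0$. A *noise modulus* is a concave nondecreasing function $\omega$ on $[0,\infty)$ such that
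$$\mathbb E\,h(X,Y-\tau)\le\omega\big(\mathbb E\,h(X,Y)\big)\quad\text{for all }|\tau|\le T\text{ and measurable }0\le h\le1.\tag{2}$$
If the conditional log-density of $Y$ is $b$-Lipschitz, as for Laplace, logistic or Student noise, then $\omega(u)=e^{bT}u$ works. If $Y$ given $X$ is Gaussian with variance at least $\sigma^2$, the Neyman–Pearson lemma gives $\omega(u)=\Phi(\Phi^{-1}(u\wedge1)+T/\sigma)$. Neither example restricts $P_X$ or the regression function.

**Theorem 2.** *Assume (2). Fix $t>0$, $\delta\in(0,1)$ and tolerances $\tau_1,\dots,\tau_k\in[-T,T]$. Put*
$$\varepsilon=\sqrt{\frac{2k+1}{\delta}}\Big(\frac1{\sqrt n}+2\sqrt{\omega(e(t))}\Big).$$
*With probability at least $1-\delta$,*
$$\max_{l\le k}|\widehat F(\tau_l)-F(\tau_l)|\le W\big[\varepsilon+\omega\big(\widehat q(2t)+\varepsilon\big)\big].$$

**Remark 1.** Given $\omega$ and a crude bound $L$ on the test loss, the auditor can compute this bound from the training residuals. For linear $\omega$, take $t=n^{-1/4}$. If $\widehat q(2t)=O(t)$, the error is $O(n^{-1/4})$.

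For asymptotic statements we consider a sequence of problems indexed by $n$, under the following noise model.

> **(N)** $Y=\mu(X)+\xi$, where $\xi$ is independent of $X$ and has a bounded, continuous, positive density $\nu$.

Only $\nu$, $W$ and $\alpha$ are fixed. The covariate space, $P_X$, $\mu$ and the learner may all change with $n$. Write $\bar\nu=\sup\nu$. We say that *test residuals are tight* if $R^{(m)}=O_P(1)$ for $n-2\le m\le n$. We say that the *jackknife audit is consistent* if, in probability,
$$f(X)-f_{-1}(X)\to0,\qquad \sup_\tau|\widehat F(\tau)-F(\tau)|\to0,\qquad \tilde P\{Y\in\widehat C^{\rm JAW}(X)\mid D\}\to1-\alpha.$$

**Corollary 1.** *Assume (N) and tight test residuals. If $\widehat q(t_n)\to0$ in probability for some $t_n$ with $\sqrt n\,t_n\to\infty$, then the jackknife audit is consistent.*

The factor of two and the variance of the coverage therefore both disappear in the limit. Because the convergence is uniform in $\tau$, the tolerance may be chosen after seeing the data.

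### 3.3 The parametric rate

From now on $\rho(u)=u^2/2$. Let $q_m$ denote $q$ at sample size $m$. Define the density of the training residuals at zero by
$$\kappa=\max_{n-1\le m\le n+1}\ \limsup_{t\downarrow0}\frac{q_m(t)}{2t}.$$

**Theorem 3.** *Assume (N), and suppose that $\nu$ satisfies a Poincaré inequality, as Gaussian, Laplace and logistic densities do. For $T\ge1$, put*
$$c=\min_{|u|\le2T}\nu(u),\qquad \gamma=\max_{n-2\le m\le n}\mathbb P\{|f_{D_m}(X)-\mu(X)|>T\}.$$
*There is a constant $C$ depending only on $\nu$ such that, for every $|\tau|\le T$,*
$$\mathbb E|\widehat F(\tau)-F(\tau)|\le CW\Big(\frac1c\sqrt{\frac{T(1+\kappa)}{n}}+\sqrt\gamma\Big).$$
*If test residuals are tight and $\kappa=o(n)$, the jackknife audit is consistent.*

When $\kappa$ is bounded and predictions stay within a constant of $\mu$, the rate is $n^{-1/2}$. This is the rate of an independent test set of size $n$. For bounded $\kappa$, uniformly sub-Gaussian prediction bias, and Laplace or logistic noise, taking $T\asymp\sqrt{\log n}$ gives $n^{-1/2+o(1)}$.

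**Proof sketch.** The Jacobian $J$ of the residuals in the labels satisfies $\sum_iJ_{ji}^2\le J_{jj}$. We integrate this inequality along the label of a probe point. This bounds the total squared influence of all training labels on a clipped prediction by $\kappa/c$. Each point then has squared influence of order $\kappa/n$, which controls the covariance of two leave-one-out errors.

### 3.4 Avoiding retraining

Let $H=I-J$ be the Jacobian of the fitted values in the labels, which exists almost surely under (N). Put $\bar H=\operatorname{tr}H/n$ and
$$\widetilde R_i=\frac{r_i}{1-H_{ii}},$$
with $\widetilde R_i=0$ if $H_{ii}=1$. These residuals need only first derivatives at the original fit. For the Lasso, $H$ is the projection onto the selected columns.

**Theorem 4.** *Assume (N) with standard Gaussian noise. There is a universal constant $C$ such that, for every covariate distribution, every convex penalty and every $T\ge1$,*
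$$\mathbb E\Big[|r_1-(1-H_{11})R_1|\,\mathbf 1\{|\xi_1|\vee|R_1|\le T\}\Big]\le Ce^{2T^2}\Big(\mathbb E|H_{11}-\bar H|+\sqrt{\frac{1+\mathbb Er_1^2}{n}}\Big).$$

Other noise variances follow by rescaling. We say that the *one-fit audit is consistent* if the following hold in probability:

- $\widetilde R_1-R_1\to0$.
- The estimate $\widehat F$ computed from the $\widetilde R_i$ is uniformly consistent for $F$.
- The interval $f(x)\pm\widehat\tau$ has training-conditional target coverage tending to $1-\alpha$, where $\widehat\tau$ is the $w$-weighted $(1-\alpha)$-quantile of the $|\widetilde R_i|$.

**Corollary 2.** *In the setting of Theorem 4, suppose that test residuals are tight, $\mathbb Er_1^2=O(1)$, $\mathbb E|H_{11}-\bar H|\to0$ and $(1-H_{11})^{-1}=O_P(1)$. Then both audits are consistent.*

## 4 Applications and limits

### 4.1 General penalties

Consider linear predictors $x^\top\beta$ with $\beta\in\mathbb R^p$, where $p$ is arbitrary.

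**Corollary 3.** *Suppose that test residuals are tight.*

*(a) Let the noise be as in Theorem 3, and let $\Omega(\beta)-\frac\lambda2\|\beta\|^2$ be convex for some $\lambda>0$. For every covariate distribution, $\kappa\le\bar\nu(1+\mathbb E\|X\|^2/\lambda)$. Hence the jackknife audit is consistent if $\mathbb E\|X\|^2/(n\lambda)\to0$.*

*(b) Let $X\sim N(0,\Sigma)$ and $Y=X^\top\beta^*+\xi$ with independent standard Gaussian noise. Let $\Sigma$ and the convex penalty be arbitrary. If $\mathbb Er_1^2=O(1)$ and $n/\|r\|^2=O_P(1)$, then both audits are consistent.*

In the normalization (1), the classical stability bound of Bousquet and Elisseeff is of order $\|X\|^2/\lambda$. Part (a) allows a ridge term that is $n$ times smaller. Part (b) replaces strong convexity by the requirement that the training error does not vanish.

### 4.2 The Lasso

For the Lasso, all conditions on the fitted model can be verified in advance.

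**Theorem 5.** *Let $\Omega(\beta)=\lambda\|\beta\|_1$, and assume (N) with standard Gaussian noise. Suppose that for a constant $C_0$:*

1. *$p\le C_0n$, $\lambda\ge\sqrt n/C_0$ and $\mathbb EY^4\le C_0$;*
2. *for every unit vector $u$, the variable $u^\top X$ has sub-Gaussian norm and density at most $C_0$;*
3. *each coordinate of $X$ has conditional density at most $C_0$ given the other coordinates.*

*Then the jackknife audit and the one-fit audit are both consistent.*

The covariate conditions hold for well-conditioned Gaussian vectors. They also hold for any vector of bounded sub-Gaussian norm plus independent $N(0,s^2I)$ noise with fixed $s>0$. The regression function may be nonlinear, and the Lasso need not estimate it consistently.

### 4.3 Neither condition can be dropped

Without the non-interpolation condition, the results fail. Take $\Omega=0$ on all measurable functions, with $P_X$ nonatomic. Any symmetric algorithm then becomes a minimizer of (1) once its predictions at the training covariates are overwritten by the labels. This includes the algorithm that predicts $(-1)^{|D|}$ everywhere else, for which the jackknife is inconsistent.

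The noise condition is also needed, even when minimizers are unique and no training residual is small.

**Proposition 1.** *Let $\mathcal X$ be finite, and let $\mathcal D$ be the family of data sets with distinct covariates and labels $\pm1$. Let $\mathcal A$ be any map from $\mathcal D$ to functions $\mathcal X\to[-\frac14,\frac14]$. There is a convex penalty such that, for every $D\in\mathcal D$, problem (1) has a unique solution. This solution has all training residuals equal to $\pm\frac12$, and it agrees with $\mathcal A(D)$ off the training covariates.*

For example, take $\mathcal A(D)\equiv(-1)^{|D|}/4$, $Y\equiv1$, and $X$ uniform on many more than $n^2$ points. Without shift, $\sup_\tau|\widehat F-F|\to1$ in probability.

## 5 Conclusion

For convex regression with a noisy continuous response, stability follows from bounded test errors and a condition on the training residuals. Weighted leave-one-out residuals then recover the error distribution of the deployed model, and in the settings above one fit is enough to compute them.

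The results assume a known, bounded likelihood ratio. They do not cover nonconvex learners such as neural networks and random forests. We do not claim that the rate in Theorem 2 or the dependence on $\kappa$ in Theorem 3 is optimal, and Theorem 5 gives no rate.

## Appendix A: Proofs for theoretical results

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Move from $f_D$ toward any $g$ with $\Omega(g)<\infty$. Optimality and the convexity of $\Omega$ give
$$\Omega(g)-\Omega(f_D)\ge\sum_j\psi(r_j)\,(g-f_D)(x_j).\tag{3}$$
Apply (3) to $D$ with $g=f_{D+z}$, and to $D+z$ with $g=f_D$. Adding the two inequalities gives
$$\sum_j\big(\psi(r_j)-\psi(r_j')\big)(r_j-r_j')\le\psi(r)(R-r).$$
Each summand is at least $(\psi(r_j)-\psi(r'_j))^2$, because $\psi$ is nondecreasing and 1-Lipschitz. The right side is at most $\rho(R)-\rho(r)\le\rho(R)$. If $\psi(r)>0$, then $R\ge r>0$. The negative case is symmetric. ∎

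*Proof of Theorem 1.* Apply Lemma 1 to the $m$ points of $D_{m-1}+Z$, adding $Z_m$. These $m$ points are exchangeable, and the residual $R$ in the lemma has the law of $R^{(m)}$. Averaging over the points and using the concavity of $\min\{1,\cdot\}$ gives
$$\mathbb E\min\Big\{1,\frac{(\varphi_{D_m}(Z)-\varphi_{D_{m-1}}(Z))^2}{t^2}\Big\}\le e(t),\qquad m\in\{n-1,n\}.\tag{4}$$

Suppose that $Y$ lies between $f_{D_{n-1}}(X)$ and $f_{D_n}(X)$. By Lemma 1, $\varphi_{D_{n-1}}(Z)\varphi_{D_n}(Z)\le0$. So either $|\varphi_{D_{n-1}}(Z)|\le t$, or the two probes differ by more than $t$. The first event has probability $q(t)$. The second has probability at most $e(t)$ by (4). ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *Let $h_D(z)\in[0,1]$ depend on $D$ as a multiset. Define*
$$L(D)=\mathbb E[w(X)h_D(Z)\mid D],\qquad \widehat L=\frac1n\sum_iw(X_i)h_{D-Z_i}(Z_i),$$
*and $s_m=\|h_{D_m}(Z)-h_{D_{m-1}}(Z)\|_{L^2}$. Then*
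$$\|\widehat L-L(D)\|_{L^2}\le W(n^{-1/2}+s_{n-1}+s_n).$$

*Proof.* Put $\zeta_i=w(X_i)h_{D-Z_i}(Z_i)-L(D-Z_i)$. For $i=1,2$, define $\zeta_i^\circ$ in the same way with $D^\circ=D-Z_1-Z_2$ in place of $D-Z_i$.

Both $\zeta_i$ and $\zeta_i^\circ$ have mean zero over $Z_i$. Also, $\zeta_1^\circ$ does not involve $Z_2$, and $\zeta_2^\circ$ does not involve $Z_1$. Hence $\mathbb E\zeta_1\zeta_2=\mathbb E(\zeta_1-\zeta_1^\circ)(\zeta_2-\zeta_2^\circ)$. Expanding the square of $n^{-1}\sum_i\zeta_i$ gives
$$\|\widehat L-L(D)\|_{L^2}\le\frac W{\sqrt n}+\big|\mathbb E(\zeta_1-\zeta_1^\circ)(\zeta_2-\zeta_2^\circ)\big|^{1/2}+\|L(D)-L(D-Z_1)\|_{L^2}.\tag{5}$$
Conditional centering does not increase the $L^2$ norm, so Cauchy–Schwarz bounds the middle term by $Ws_{n-1}$. Jensen's inequality bounds the last term by $Ws_n$. ∎

*Proof of Theorem 2.* Define three piecewise linear, $1/t$-Lipschitz functions with values in $[0,1]$:

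- $g_-$ falls from 1 to 0 on $[-t,0]$.
- $g_+$ falls from 1 to 0 on $[0,t]$.
- $g_0$ equals 1 on $[-t,t]$ and vanishes outside $[-2t,2t]$.

For a tolerance $\tau$, set $h_D^\pm(x,y)=g_\pm(\varphi_D(x,y-\tau))$. The sign statement in Lemma 1 gives
$$h_D^-(x,y)\le\mathbf 1\{y-f_D(x)\le\tau\}\le h_D^+(x,y).$$
Thus $\widehat L^-\le\widehat F(\tau)\le\widehat L^+$ and $L^-\le F(\tau)\le L^+$. Applying (2) conditionally on the data, then Jensen's inequality and (4), shows that $s_m^2\le\omega(e(t))$ for both functions.

Also apply Lemma 2 to $h_D^0=g_0(\varphi_D)$ with weight 1. Here $s_m^2\le e(t)\le\omega(e(t))$. Since $\varphi_{D-Z_i}(Z_i)=\psi(r_i)$, we have $\widehat L^0\le\widehat q(2t)$.

Use Chebyshev's inequality and a union bound over these $2k+1$ functions. With probability at least $1-\delta$, we have $|\widehat L^\pm-L^\pm|\le W\varepsilon$ at every tolerance, and $L^0\le\widehat q(2t)+\varepsilon$. Finally, $g_+-g_-\le g_0$, so (2) gives $L^+-L^-\le W\omega(L^0)$. These bounds together prove the theorem. ∎

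### A.3 Proof of Corollary 1

*Step 1: Pointwise convergence.* Under (N), the quantity
$$\epsilon_B=\sup_{|\tau|\le T}\int(\nu(u+\tau)-B\nu(u))_+\,du$$
tends to zero as $B\to\infty$. Hence $\omega(u)=\inf_{B\ge1}(Bu+\epsilon_B)$ is a noise modulus with $\omega(0+)=0$. Tightness gives $e(t_n/2)\to0$. Theorem 2 now gives $\widehat F(\tau)-F(\tau)\to0$ in probability for each $\tau$.

*Step 2: Stability.* Suppose that $|f(X)-f_{-1}(X)|>\eta$ and $|R^{(n)}|\le T-\eta$. Then $Y-\tau$ lies between the two predictions for a set of $\tau\in[-T,T]$ of length at least $\eta$. Integrate over $\tau$ and use (2), Jensen's inequality and Theorem 1:
$$\mathbb P\{|f(X)-f_{-1}(X)|>\eta\}\le\mathbb P\{|R^{(n)}|>T-\eta\}+\frac{2T}{\eta}\,\omega\big(q(t_n)+e(t_n)\big).$$
Let $n\to\infty$ and then $T\to\infty$.

*Step 3: Uniform convergence.* The function $F$ is $\bar\nu$-Lipschitz, and its expected mass outside $[-T,T]$ is at most $W\mathbb P\{|R^{(n)}|>T\}$. Also, $\widehat F$ is monotone and $\widehat F(\infty)\to1$ in probability. Convergence on finite grids therefore implies uniform convergence.

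*Step 4: Connection to JAW.* Let $G(\tau)=F(\tau)-F(-\tau)$ for $\tau\ge0$. For small $\epsilon>0$, choose $a$ and $b$ with $G(a)=1-\alpha-\epsilon$ and $G(b)=1-\alpha+\epsilon$. For $X\sim\tilde P_X$, Steps 2 and 3 show that
$$\sup_{\tau\ge0}\Big|\sum_ip_i(X)\mathbf 1\{|R_i|\le\tau\}-G(\tau)\Big|+\sum_ip_i(X)\mathbf 1\{|f_{-i}(X)-f(X)|>\eta\}\to0$$
in probability. When this quantity is below $\epsilon$, the JAW interval contains $\{y:|y-f(X)|\le a-\eta\}$ and is contained in $\{y:|y-f(X)|\le b+\eta\}$. Its conditional coverage is therefore within $\epsilon+2\bar\nu\eta+o_P(1)$ of $1-\alpha$. Let $\epsilon,\eta\downarrow0$. ∎

### A.4 Three facts about squared loss

Fix the covariates, and let $r(y)$ be the residual vector for the label vector $y$. Applying (3) to two label vectors gives
$$\|r(y)-r(y')\|^2\le\langle r(y)-r(y'),\,y-y'\rangle.$$
So all minimizers have the same residuals, and both $r$ and $2r-\mathrm{id}$ are 1-Lipschitz. The Jacobian $J$ exists almost everywhere and satisfies $\|2J-I\|_{\rm op}\le1$. Taking the norm of row $j$ gives
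$$\sum_iJ_{ji}^2\le J_{jj}\le1.\tag{6}$$

By Lemma 1, $|r_1|\le|R_1|$. In particular, $r_1$ vanishes when the first label equals $f_{-1}(X_1)$. Holding the other labels fixed, we get almost surely
$$r_1=\int_{f_{-1}(X_1)}^{Y_1}J_{11}(y_1)\,dy_1.\tag{7}$$

Since $r_1$ is nondecreasing in $y_1$, we also have $\int J_{11}\mathbf 1\{|r_1|\le t\}\,dy_1\le2t$. Under (N), this gives
$$q(t)\le\mathbb P\{J_{11}<a\}+2\bar\nu t/a\qquad\text{for every }a>0.\tag{8}$$

### A.5 Proof of Theorem 3

Assume $\kappa<\infty$. Let $\bar f_D(x)$ be $f_D(x)$ clipped to $[\mu(x)-T,\mu(x)+T]$. Clipping changes each of $F(\tau)$ and $\widehat F(\tau)$ by at most $W\gamma$ in $L^1$, so we work with $\bar f$.

*Step 1: Total influence.* Take $m\in\{n-1,n\}$ and a fresh covariate $X'$. Let $g_t$ fall linearly from 1 to 0 on $[-t,t]$ and be constant elsewhere. Define the smoothed prediction
$$M_t=\mu(X')-T+\int_{|v-\mu(X')|\le T}g_t\big(\varphi_{D_m}(X',v)\big)\,dv.$$
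This is a Lipschitz function of the $m$ training labels. Since $q_{m+1}(0)=0$ and $\nu>0$, the probe is almost surely nonzero for almost every $v$. Lemma 1 then gives $M_t\to\bar f_{D_m}(X')$ as $t\downarrow0$.

Let $E_t$ be the set of $v$ in the range of integration at which $|\varphi_{D_m}(X',v)|\le t$. Differentiate in the training labels, and apply (6) to the row of the probe point. By Cauchy–Schwarz, almost everywhere,
$$\|\nabla M_t\|^2\le\frac1{4t^2}\Big(\int_{E_t}\sqrt{\partial_v\varphi}\,dv\Big)^2\le\frac{|E_t|}{4t^2}\int_{E_t}\partial_v\varphi\,dv\le\frac{|E_t|}{2t}.$$
Moreover, $c\,\mathbb E|E_t|\le q_{m+1}(t)$.

Write $D^\circ=D_m-Z_1$, and regard $M_t$ as a function of the first label $y$. Set
$$I_t=\int M_t'(y)^2\,\nu(y-\mu(X_1))\,dy.$$
Exchangeability gives $\mathbb EI_t\le q_{m+1}(t)/(2tcm)$. Define $A(X_1,X')=\liminf_{k\to\infty}(4TI_{1/k}/c)^{1/2}$. This depends on $D^\circ$ and the two covariates, but not on their labels. By Fatou's lemma,
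$$\mathbb EA^2\le\frac{4T\kappa}{c^2m}.\tag{9}$$

*Step 2: The effect of one deletion.* Put $y_0=f_{D^\circ}(X_1)$ and
$$\Delta(Z_1,X')=\bar f_{D^\circ+Z_1}(X')-\bar f_{D^\circ}(X').$$
We first check that $M_t(y_0)\to\bar f_{D^\circ}(X')$ almost surely.

The probe $v\mapsto\varphi_{D^\circ+(X_1,y_0)}(X',v)$ is nondecreasing. It vanishes at $v=f_{D^\circ}(X')$, because $f_{D^\circ}$ fits both added points exactly. Suppose that it vanishes at some $v$. Condition (3) is sufficient for optimality, so the corresponding fit also minimizes the objective for $D^\circ+(X_1,y_0)$. That objective has the same minimum value as the objective for $D^\circ$. Hence the fit minimizes the objective for $D^\circ$ and predicts $v$ at $X'$, which forces $\varphi_{D^\circ}(X',v)=0$. Since $q_m(0)=0$, such $v$ form a null set almost surely. This proves the claimed limit.

Call point 1 *good* if $|y_0-\mu(X_1)|\le T$, and *central* if $|\xi_1|\le2T$. It is good with probability at least $1-\gamma$. If it is good, Cauchy–Schwarz gives
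$$|M_t(y)-M_t(y_0)|^2\le4TI_t/c\qquad\text{whenever }|y-\mu(X_1)|\le2T.$$
The Poincaré inequality bounds the variance of $M_t(Y_1)$ over $Y_1$ by $CI_t$. The displayed range of labels has probability at least $\int_{-2}^2\nu$. So the mean of $M_t(Y_1)$ is within $C(TI_t/c)^{1/2}$ of $M_t(y_0)$. Passing to the limit, we obtain
$$|\Delta|\le A\ \text{ a.s. when point 1 is good and central},\qquad \mathbb E[\Delta^2\mathbf 1\{\text{good}\}]\le C\,\mathbb EA^2.\tag{10}$$

*Step 3: Covariance of two errors.* Take $h_D(z)=\mathbf 1\{y-\bar f_D(x)\le\tau\}$, and define
$$K(z,z')=|h_{D^\circ+z}(z')-h_{D^\circ}(z')|,\qquad k(z)=\mathbb E_{Z'}K(z,Z').$$
If $K(z,z')=1$, then $y'-\tau$ lies between the two clipped predictions at $x'$. In particular, $z'$ is central. Also, $k(z)\le\bar\nu\,\mathbb E_{X'}|\Delta(z,X')|$.

Let $B=\gamma+T\kappa/(c^2n)$. By (9) and (10), $\mathbb Ek(Z_1)^2\le CB$. With $m=n$, this bounds the last term of (5) by $CW\sqrt B$.

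For the middle term, take $m=n-1$ and $D^\circ=D-Z_1-Z_2$. Write $K_{12}=K(Z_1,Z_2)$, $k_1=k(Z_1)$, and similarly with the indices reversed. The covariance in (5) is at most
$$W^2\,\mathbb E[(K_{12}+k_1)(K_{21}+k_2)]$$
in absolute value. We may restrict to the event that both points are good, at a cost of $8W^2\gamma$. There are three kinds of terms.

- If $K_{12}K_{21}=1$, both points are central. Then $Y_2$ lies within $A(X_1,X_2)$ of $\bar f_{D^\circ}(X_2)+\tau$, and $Y_1$ lies within $A(X_2,X_1)$ of $\bar f_{D^\circ}(X_1)+\tau$. Neither interval depends on $(Y_1,Y_2)$. This event therefore has probability at most $4\bar\nu^2\mathbb EA^2$.
- If $K_{21}=1$, point 1 is central, so $k_1\le\bar\nu\,\mathbb E_{X'}A(X_1,X')$. This bound does not involve $Y_1$. Integrating $K_{21}$ over $Y_1$ gives at most $\bar\nu|\Delta(Z_2,X_1)|$. By Cauchy–Schwarz and (10), the term $K_{21}k_1$ contributes at most $C\mathbb EA^2$. The term $K_{12}k_2$ is symmetric.
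- Finally, $\mathbb Ek_1k_2\le\mathbb Ek_1^2\le CB$.

Substituting these bounds into (5) proves the stated inequality.

Now suppose that $\kappa=o(n)$ and test residuals are tight. Letting $n\to\infty$ and then $T\to\infty$ gives pointwise convergence of $\widehat F-F$. The same limits in (9) and (10) give stability. Steps 3 and 4 of Section A.3 complete the proof. ∎

### A.6 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* We use the second-order Stein identity (Stein, 1981; Bellec and Zhang, 2021). It states that, for a standard Gaussian vector $\boldsymbol\xi$ and a Lipschitz map $r$ with Jacobian $J$,
$$\mathbb E(\boldsymbol\xi^\top r-\operatorname{tr}J)^2=\mathbb E\|r\|^2+\mathbb E\operatorname{tr}(J^2).$$
Apply it to the residuals, conditionally on the covariates. With $\bar J=\operatorname{tr}J/n$, inequality (6) gives
$$\mathbb E(\bar J-\boldsymbol\xi^\top r/n)^2\le(1+\mathbb Er_1^2)/n.$$

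Let $a$ be the value of $\boldsymbol\xi^\top r/n$ when $\xi_1$ is replaced by zero. Since $r$ is 1-Lipschitz, this replacement changes $\boldsymbol\xi^\top r$ by at most $|\xi_1r_1|+|\xi_1|\,\|\boldsymbol\xi_{-1}\|$. Hence
$$\mathbb E|\bar J-a|\le3\sqrt{(1+\mathbb Er_1^2)/n}.\tag{11}$$

Let $\mathbb E_1$ denote expectation over $Y_1$ alone. On the event $|\xi_1|\vee|R_1|\le T$, the path in (7) stays within $2T$ of $\mu(X_1)$. The label density there is at least $e^{-2T^2}/\sqrt{2\pi}$. So on this event, for every $b$ that does not depend on $Y_1$,
$$|r_1-bR_1|\le\sqrt{2\pi}\,e^{2T^2}\,\mathbb E_1|J_{11}-b|.\tag{12}$$
Take $b=a$, and note that $|aR_1-J_{11}R_1|\le T|J_{11}-a|$ on the same event. Taking expectations and using (11) proves the theorem. ∎

*Proof of Corollary 2.* By (8) and $J_{11}^{-1}=O_P(1)$, we have $q(n^{-1/4})\to0$. Corollary 1 gives consistency of the jackknife audit. Theorem 4 and tightness give $r_1-J_{11}R_1\to0$, and so $\widetilde R_1-R_1\to0$ in probability.

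By exchangeability, for each $\eta>0$ only a vanishing fraction of indices have $|\widetilde R_i-R_i|>\eta$. Since $F$ is Lipschitz and $w$ is bounded, uniform consistency transfers to the $\widetilde R_i$. Continuity of $F$ then gives the coverage statement. ∎

### A.7 Proof of Corollary 3

(a) Change the first label from $y'$ to $y$, and let $d=\beta-\beta'$ be the change in the fit. The strongly convex version of (3) gives
$$\lambda\|d\|^2\le\sum_j(r_j-r_j')X_j^\top d\le(r_1-r_1')X_1^\top d.$$
Thus $|y-y'|\le(1+\|X_1\|^2/\lambda)|r_1-r_1'|$. The labels for which $|r_1|\le t$ therefore occupy length at most $2t(1+\|X_1\|^2/\lambda)$. This bounds $\kappa$, and Theorem 3 applies.

(b) Multiply the design matrix and the label vector on the left by an orthogonal matrix $O$. This preserves their joint law and sends $(r,J)$ to $(Or,OJO^\top)$.

Let $\theta$ be uniform on the unit sphere and independent of the data. Then $J_{11}-\bar J$ has the law of $\theta^\top J\theta-\bar J$, whose second moment is at most $2/(n+2)$. Also, $r_1$ has the law of $\|r\|\theta_1$, so $|r_1|^{-1}=O_P(1)$. Theorem 4 gives $r_1=J_{11}R_1+o_P(1)$. Since $R_1$ is tight, $J_{11}^{-1}=O_P(1)$, and Corollary 2 applies. ∎

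### A.8 Proof of Theorem 5

Let $\mathbf X$ be the design matrix, $\mathbf X^k$ its $k$th column, and $\mathbf Y$ the label vector. Condition 3 implies that $X$ has a joint density. We use two published facts.

- For a design with a joint density, the Lasso solution is almost surely unique and its active columns are linearly independent. For almost every label vector, $H$ is the projection onto their span (Tibshirani, 2013; Tibshirani and Taylor, 2012).
- If $V_1,\dots,V_m$ are independent with densities at most $b$, then $\sum_ia_iV_i$ has density at most $\sqrt2\,b/\|a\|$ (Rudelson and Vershynin, 2015).

Let $\beta$ be the full fit and $S$ its support, so that $\bar J=1-|S|/n$.

*Step 1: The design.* The standard operator norm bound for independent sub-Gaussian rows gives $\|\mathbf X\|\le C_1\sqrt n$ with probability tending to one. We claim that for each $\delta\in(0,1)$ there is $c_\delta>0$ such that, with probability tending to one,
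$$\|\mathbf X_{-I}u\|\ge c_\delta\sqrt n\,\|u\|\quad\text{whenever }\|u\|_0\le(1-\delta)n\text{ and }|I|\le2.\tag{13}$$
Here $\mathbf X_{-I}$ omits the rows in $I$.

For a fixed unit vector $u$ and small $\epsilon$, the density bound gives $\mathbb P\{\|\mathbf X_{-I}u\|\le2\epsilon\sqrt n\}\le(C\epsilon)^{n-2}$. The sparse unit vectors have an $\epsilon/C_1$-net of size at most $2^p(3C_1/\epsilon)^{(1-\delta)n}$. A union bound over the net and over $I$ proves (13) with $c_\delta=\epsilon$, once $\epsilon$ is small enough.

*Step 2: Tightness.* Let $b$ be the fit after deleting at most two rows $I$. Comparison with the zero vector gives $\lambda\|b\|_1\le\|\mathbf Y\|^2/2$ and $\|\mathbf X_{-I}b\|\le2\|\mathbf Y\|$. With probability tending to one, $\|\mathbf Y\|^2\le Cn$, and so $\|b\|_1\le C\sqrt n$.

Outside its $\lfloor n/2\rfloor$ largest coordinates, $b$ then has bounded Euclidean norm. Inequality (13) bounds the norm of those largest coordinates too. Hence $\|b\|\le C_2$ for all these fits simultaneously, with probability tending to one.

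Test residuals are therefore tight. Each leave-one-out fit is independent of its omitted point, so $R_i$ has bounded fourth moment on the event that this fit has norm at most $C_2$. Together with $|r_i|\le|R_i|$ and $\|r\|\le\|\mathbf Y\|$, this gives
$$\frac1n\sum_ir_i^4=O_P(1),\qquad \mathbb Er_1^2=O(1).\tag{14}$$

*Step 3: The Lasso does not interpolate.* We show that $\bar J^{-1}=O_P(1)$. Let $M=n^{-1}\sum_i\min\{1,|r_i|\}$.

If $\bar J\le1/2$, the optimality conditions give
$$\lambda^2n/2\le\lambda^2|S|\le\|\mathbf X^\top r\|^2\le C_1^2n\|r\|^2.$$
So $\|r\|^2/n$ is bounded below. By (14) and the Paley–Zygmund inequality, $M^{-1}\mathbf 1\{\bar J\le1/2\}=O_P(1)$.

Now take any $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$, and let $a$ be as in (11). Then $|\bar J-a|\le\delta_n$ with probability tending to one. By exchangeability,
$$\mathbb E[J_{11}\mathbf 1\{a\le2\delta_n\}]\le\mathbb E[\bar J\,\mathbf 1\{\bar J\le3\delta_n\}]+o(1)\to0.$$
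Since $a$ does not depend on $Y_1$, exchangeability and (12) with $b=0$ give
$$\mathbb E[M\mathbf 1\{\bar J\le\delta_n\}]\le\mathbb P\{|\xi_1|\vee|R_1|>T\}+\sqrt{2\pi}e^{2T^2}\mathbb E[J_{11}\mathbf 1\{a\le2\delta_n\}]+o(1).$$
The left side therefore tends to zero. The lower bound on $M$ now forces $\mathbb P\{\bar J\le\delta_n\}\to0$. As $\delta_n$ may decrease arbitrarily slowly, $\bar J^{-1}=O_P(1)$.

Put $x=X_1$, $G=\mathbf X_{-1}^\top\mathbf X_{-1}$ and
$$\Lambda(A)=\sup_{\operatorname{supp}v\subseteq A}\,(2x^\top v-v^\top Gv).$$
This equals $x_A^\top G_{AA}^{-1}x_A$ when $G_{AA}$ is invertible. If $|S|\le(1-\delta)n$, then (13) and the Sherman–Morrison formula give
$$J_{11}^{-1}=1+\Lambda(S)\le1+C_1^2/c_\delta^2.$$
So $J_{11}^{-1}=O_P(1)$, and (8) yields
$$\lim_{t\downarrow0}\limsup_{n\to\infty}q(t)=0.\tag{15}$$
Corollary 1 proves that the jackknife audit is consistent.

*Step 4: The support is stable.* Let $\beta'$ be the fit without point 1, with support $S'$ and residual vector $r'$. Put $d=\beta-\beta'$. Stability gives $X^\top d\to0$ in probability for a fresh $X$. The density bound in condition 2 then gives $\|d\|\to0$ in probability.

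Let $g=\mathbf X^\top r$ and $g'=\mathbf X_{-1}^\top r'$. These are subgradients of the penalty at $\beta$ and $\beta'$, and
$$Gd=r_1x-(g-g'),\qquad d^\top Gd\le r_1x^\top d=r_1(R_1-r_1).\tag{16}$$
Hence $\|g-g'\|=O_P(\sqrt n)$. Define $u=g/\sqrt n+\sqrt n\,\beta$, define $u'$ likewise, and put $\ell=\lambda/\sqrt n$. Then $\|u-u'\|=o_P(\sqrt n)$. A coefficient $\beta_k$ is positive exactly when $u_k>\ell$, and negative exactly when $u_k<-\ell$.

We next show that few coordinates lie near these thresholds. Let $r^{(k)}$ be the residual vector of the Lasso without column $k$. The same reduced Lasso, applied to the labels $\mathbf Y-\mathbf X^k\beta_k$, has residual vector $r$. So if $\big||u_k|-\ell\big|\le\epsilon$, nonexpansiveness gives
$$\|r-r^{(k)}\|\le C_1\epsilon,\qquad \Big||\langle\mathbf X^k,r^{(k)}\rangle|-\lambda\Big|\le(1+C_1^2)\epsilon\sqrt n.\tag{17}$$

Condition on $\mathbf Y$ and the other columns, which fixes $r^{(k)}$. Let $b_i$ be the conditional density of $Y$ at $Y_i$, given the coordinates of $X_i$ other than $k$. By Bayes' rule, the entries of $\mathbf X^k$ are conditionally independent with densities at most $C_0/b_i$.

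For all $T,\eta>0$ we have $\mathbb P\{b_i<\eta\}\le\mathbb P\{|Y|>T\}+2T\eta$. Choose a constant $\eta$ for which this is at most $1/8$. By Hoeffding's inequality, each set $I_k=\{i:b_i\ge\eta\}$ has at least $3n/4$ elements, simultaneously over $k$, with probability tending to one.

By (15), for small fixed $t$, at least half of the $|r_i|$ exceed $t$ with limiting probability as close to one as desired. On these events, (17) implies $\|r^{(k)}_{I_k}\|\ge t\sqrt n/4$ for large $n$. This last condition is determined by the conditioning variables. When it holds, the quoted density bound shows that the second event in (17) has conditional probability at most $C\epsilon/t$.

On the preceding events, the expected number of coordinates within $\epsilon$ of a threshold is therefore at most $Cn\epsilon/t$. Only $o_P(n)$ coordinates have $|u_k-u_k'|>\epsilon$. Let $U=S\cup S'$, and let $V$ be the set on which $\beta$ and $\beta'$ have the same nonzero sign. Letting $\epsilon\downarrow0$ and then $t\downarrow0$ gives
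$$|U\setminus V|=o_P(n).\tag{18}$$

*Step 5: One fit suffices.* By Step 3 and (18), we may work on the event $|U|\le(1-\delta)n$, where (13) applies. Its limiting probability tends to one as $\delta\downarrow0$.

Since $d$ is supported on $U$, Cauchy–Schwarz gives $(x^\top d)^2\le\Lambda(U)\,d^\top Gd$. Since $g_V=g_V'$, we have $(Gd)_V=r_1x_V$, and so $d^\top Gd\ge r_1^2\Lambda(V)$. Combined with (16), these show that $R_1$ lies between $r_1(1+\Lambda(V))$ and $r_1(1+\Lambda(U))$. So does $\widetilde R_1=r_1(1+\Lambda(S))$. Therefore
$$|\widetilde R_1-R_1|\le|r_1|\,\big(\Lambda(U)-\Lambda(V)\big).$$

Let $v_0=G_{S'S'}^{-1}x_{S'}$, extended by zeros, and let $z=x-Gv_0$, which vanishes on $S'$. Expanding the quadratic that defines $\Lambda$ around $v_0$ gives
$$\Lambda(U)-\Lambda(S')\le\frac{\|z_{U\setminus S'}\|^2}{c_\delta^2n},\qquad \Lambda(S')-\Lambda(V)\le\frac{C_1^2\,\|(nv_0)_{S'\setminus V}\|^2}{n}.$$

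Both $z$ and $nv_0$ are linear images of $x$ under matrices that depend only on the other observations. These matrices have bounded operator norm when $|S'|\le(1-\delta)n$ and the bounds of Step 1 hold for $\mathbf X_{-1}$. That event also depends only on the other observations. By sub-Gaussianity, the fourth powers of the coordinates of $z$ and of $nv_0$ therefore sum to $O_P(n)$.

Cauchy–Schwarz and (18) show that both displayed bounds are $o_P(1)$. Thus $\widetilde R_1-R_1\to0$ in probability. The last paragraph of Section A.6 completes the proof. ∎

### A.9 Proof of Proposition 1

For $E\in\mathcal D$, set $g_E(x)=y/2$ if $(x,y)\in E$, and set $g_E=\mathcal A(E)$ at all other covariates. Define
$$\Omega(g)=\min\Big\{\frac1{16}\sum_E\pi_E|E|\ :\ g=\sum_E\pi_Eg_E\Big\},$$
where $\pi$ ranges over probability vectors on $\mathcal D$, and $\min\emptyset=\infty$. This penalty is convex.

For $(x,y)\in D$, convexity of the square gives
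$$\tfrac12(y-g(x))^2\ge\tfrac18+\tfrac12\big(\tfrac12-yg(x)\big).$$
The quantity $\frac12-yg_E(x)$ is zero if $(x,y)\in E$, and is at least $\frac14$ otherwise. With $\pi$ attaining $\Omega(g)$, the objective (1) at $g$ is therefore at least
$$\frac{|D|}8+\sum_E\pi_E\Big(\frac{|D\setminus E|}8+\frac{|E|}{16}\Big)=\frac{3|D|}{16}+\frac1{16}\sum_E\pi_E\,|D\triangle E|.$$
The objective at $g_D$ is at most $3|D|/16$. Hence $g_D$ is the unique minimizer. ∎
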